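# Eliminating All Bad Local Minima Without Sending Them to Infinity: A Dichotomy for Sums of Local Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sohl-Dickstein and Kawaguchi [1] observed that two auxiliary parameters remove the bad local minima of any loss whose minimum is zero, at the price of recreating them at infinity. We determine when that price can be avoided, for losses assembled from a finite library of terms and modifications that act term by term. It can be avoided if and only if the library has bounded width. In that case one explicit coercive landscape, with a constant number of parameters per term, encodes an exact solution at every second-order critical point, whatever the size of the problem. For an arbitrary library we find the best loss that can be guaranteed at all such points: it is the integrality gap of the basic semidefinite relaxation. No complexity assumption is used.

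## I. Eliminating bad minima at finite distance and at infinity

Fix a finite set $D$ and a finite *library* $\Gamma$ of functions $\ell:D^r\to[0,1]$. A *loss* is a function

$$L(\theta)=\sum_c\omega_c\,\ell_c(\theta_{v_1},\dots,\theta_{v_r}),\qquad \ell_c\in\Gamma,\quad \omega_c>0,\quad \sum_c\omega_c=1 .$$

The variables $v_1,\dots,v_r$ depend on the term $c$ and may repeat. Every variable occurs in some term. Write $R_c\subseteq D^r$ for the zero set of $\ell_c$.

A *modification* gives each variable a real vector $x_v$ and each term a real vector $y_c$, adds a shared vector $a$, and sets

$$\tilde L(x,y,a)=\Psi\Big(\sum_c\omega_c\,\Phi_{\ell_c}(x_{v_1},\dots,x_{v_r},y_c,a)\Big).\tag{1}$$

Each $\Phi_\ell$ is a $C^2$ map into $[0,\infty)^k$, and $\Psi:\mathbb R^k\to\mathbb R$ is $C^2$. These maps and all dimensions are arbitrary, but are fixed before $L$ is chosen. A *read-out* is any rule $\theta_v=\rho(x_v,a)$. Equation (1) covers overparameterized variables, coupled replicas and regularizers. For smooth terms it also covers the formula of [1], $L(\theta)\big(1+(a_1e^{a_2}-1)^2\big)+\lambda a_1^2$.

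A modification is *confined* if each $|\Phi_\ell|$ tends to infinity at infinity, $\Psi$ does so on $[0,\infty)^k$, and $\Psi$ is nondecreasing in every coordinate in which some $\Phi_\ell$ is unbounded. Then $\tilde L$ is coercive and has no minima at infinity. A *trap* is a point with $\nabla\tilde L=0$ and $\nabla^2\tilde L\succeq0$. Every local minimum is a trap.

Our modification is the following. Variable $v$ holds $x_{v,d}=(\mu_{v,d},u_{v,d})\in\mathbb R\times\mathbb R^6$ for each $d\in D$. Term $c$ holds

- $b_\alpha,\xi_\alpha\in\mathbb R^2$ and $u_\alpha\in\mathbb R^6$ for each $\alpha\in R_c$;
- $\xi_\sigma\in\mathbb R^6$ for each nonzero $\sigma\in\{-1,0,1\}^{R_c}$.

Put $\mu_\alpha=|b_\alpha|^2$, $\mu_\sigma=\sum_\alpha|\sigma_\alpha|\mu_\alpha$ and $u_\sigma=\sum_\alpha\sigma_\alpha u_\alpha$, and define

$$
\begin{aligned}
P_c&=\Big(\sum_\alpha\mu_\alpha-1\Big)^2+\sum_{i,d}\Big|x_{v_i,d}-\sum_{\alpha:\alpha_i=d}(\mu_\alpha,u_\alpha)\Big|^2,\\
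B_c&=\sum_\alpha\big(\langle\xi_\alpha,b_\alpha\rangle-|u_\alpha|^2\big)^2+\sum_\sigma\big(\langle\xi_\sigma,u_\sigma\rangle-\mu_\sigma\big)^2,\\
Q_c&=\sum_\alpha|\xi_\alpha|^2+\sum_\sigma|\xi_\sigma|^2 .
\end{aligned}
$$

With $P,B,Q$ denoting the $\omega$-weighted sums over $c$, set

$$\tilde L=P+B+(Q-K)_+^3,\qquad K=4\cdot3^{|D|^r}.\tag{2}$$

The library has *bounded width* if checking consistency on boundedly many variables at a time decides whether a system of constraints drawn from its zero sets is solvable [5, Def. 2.6]. Examples are 2-SAT, Horn-SAT and synchronization over any finite group. Parity equations and 3-SAT do not have bounded width.

**Theorem 1.** *The following are equivalent.*

1. *$\Gamma$ has bounded width.*
2. *There are a confined modification and a read-out such that, whenever $\min L=0$, every trap of $\tilde L$ reads out to a global minimum of $L$.*
3. *Statement 2 holds with the modification (2).*

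*In this case, whenever $\min L=0$, gradient flow on (2) converges from almost every initialization to a point whose read-out has $L(\theta)=0$.*

Only the zero sets matter here. The theorem therefore also applies to real parameters and nonnegative terms with finitely many zeros.

To see the mechanism, read $\mu$ as a probability distribution on the solutions of each term. The penalty $P$ makes these distributions consistent. That is not enough, since an even split between two colors is consistent even on an odd cycle. The penalty $B$ forces the vectors $u$ to break every such tie.

Each square in $B$ is the device of [1], and could be satisfied by letting one factor vanish while $\xi$ diverges. Ordinary weight decay would stop the divergence but leave nonzero residuals, so (2) applies decay only above the budget $K$. The main calculation shows that every point above the budget has a direction of descent or of negative curvature. Appendices A–C give the proof.

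## II. The loss that cannot be eliminated

For other libraries, or when $\min L>0$, we ask how good the worst trap can be made.

A *vector solution* of a loss consists of a unit vector $u_0$ and vectors $u_{v,d}$ ($d\in D$) and $u_{c,\alpha}$ ($\alpha\in D^r$) in a Euclidean space, with

$$\langle u_{c,\alpha},u_{c,\beta}\rangle=0\ \ (\alpha\ne\beta),\qquad\sum_\alpha u_{c,\alpha}=u_0,\qquad\sum_{\alpha:\alpha_i=d}u_{c,\alpha}=u_{v_i,d}.\tag{3}$$

Its value is $\sum_c\omega_c\sum_\alpha\ell_c(\alpha)|u_{c,\alpha}|^2$. The least value, $\mathrm{sdp}(L)$, is that of the basic semidefinite relaxation [7]. Taking the supremum over losses $G$ built from $\Gamma$, with $\sup\emptyset=0$, define

$$\mathrm{gap}(t)=\sup\{\min G:\ \mathrm{sdp}(G)\le t\}.$$

Call a pair $t,s\ge0$ *achievable* if some confined modification and some finite list of read-outs have this property: whenever $\min L\le t$, at every trap of $\tilde L$ one of the read-outs gives $L(\theta)\le s$.

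**Theorem 2.** *Let $\Gamma$ be any library. If $s<\mathrm{gap}(t)$, then $(t,s)$ is not achievable. If $s>\mathrm{gap}(t+\delta)$ for some $\delta>0$, then $(t,s)$ is achievable with $\tilde L$ a quartic polynomial.*

Disjoint unions show that $\mathrm{gap}$ is concave on the interval where the supremum is over a nonempty set. The two bounds therefore meet except possibly at that interval's left endpoint. The proof is in Appendices C and D.

For Max-Cut, the known gap [9, 10] shows that all traps can be made to give $0.878$ of the optimal cut, and that $0.879$ is impossible. For satisfiable 3-SAT, every confined modification has traps that violate $1/8$ of the clause weight. For solvable parity equations the fraction is $1/2$, although Gaussian elimination solves them.

## III. What does this settle?

The constructions of [1–3] apply regardless of how hard the loss is, and [1] leaves open how much significance to attach to them. For sums of local terms, Theorems 1 and 2 give an answer. Once escape to infinity and degenerate saddles are excluded, modifying the landscape is exactly as powerful as one convex relaxation.

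Liang, Sun and Srikant [4] obtained coercive losses without bad local minima for certain networks wider than the dataset. Their escape directions are of third order, so their argument does not exclude traps. General guarantees for low-rank factorizations of semidefinite programs need a rank that grows with the problem [11]. Exact guarantees in fixed dimension on arbitrary graphs are known for synchronization [12, 13]. Theorem 1 reaches every bounded-width problem with vectors in $\mathbb R^6$, and shows that no further library can be reached.

Several ingredients are borrowed.

- Averaging the second-order condition over perturbations toward a solution comes from [12–14].
- Approximate guarantees at fixed rank are known for Max-Cut and related programs [14, 15], and a penalized basic relaxation appears in [16]. Appendix D combines these ideas with the variable folding of Raghavendra and Steurer [8].
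- Appendix B rests on the weak Prague instances of Barto and Kozik [5, 6]. See Brady [17] for related reformulations, and [18] for this use of Ramsey's theorem.
- Duplicating units to produce critical points goes back at least to Fukumizu and Amari [19].

The new steps are the landscape (2), its analysis, and the fact that duplication along a vector solution preserves the second-order condition.

We make no claim about running time. The results concern terms of bounded arity, which excludes dense deep networks. The lower bounds concern the form (1), which does not let a modification treat variables by name or apply a separate nonlinearity to the sum at each variable. Some restriction is necessary, since otherwise $\tilde L$ could be the squared distance to a minimizer.

## Appendix A. All traps of (2) are zeros of $\tilde L$

Equation (2) has the form (1), with $\Phi=(P_c+B_c,Q_c)$ and $\Psi(m)=m_1+(m_2-K)_+^3$. A bound on $\Phi$ bounds, in turn, the $\xi$, the $b_\alpha$, the $u_\alpha$ and the $x_{v_i}$. So the modification is confined.

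**Proposition A.** *For any library, if $\min L=0$ then every trap of (2) has $\tilde L=0$.*

*Proof.* Fix a zero $z$ of $L$, and let $z_c\in R_c$ be its restriction to term $c$. Split $P=P_\mu+P_u$ into its $\mu$ and $u$ parts. The residuals of $P_\mu$ are affine in $\mu$ and vanish when $\mu$ is the indicator of $z$. The part $P_u$ is a quadratic form.

Every square in $B$ has the form $(\langle\xi,q\rangle-t)^2$, where $(q,t)$ is $(b_\alpha,|u_\alpha|^2)$ or $(u_\sigma,\mu_\sigma)$. Its vector $\xi$ occurs nowhere else in $P+B$. Consider a trap.

**Case 1: $Q\le K$.** The last term of (2) has zero gradient and Hessian, so the point is a trap of $P+B$.

Suppose a square in $B_c$ has residual $e\neq0$. The gradient in its $\xi$ is $2\omega_ceq$, so $q=0$. The Hessian block in $\xi$, which is $2\omega_cqq^\top$, then vanishes. But the mixed derivative in $\xi$ and a direction changing $q$ by $\dot q\ne0$ is $2\omega_ce\dot q\neq0$. This contradicts positive semidefiniteness. Hence $B=0$.

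It follows that $\nabla B=0$ and $\nabla P=0$, so $P_u=0$ by homogeneity. The derivatives of $P_\mu$ vanish in every $\mu_{v,d}$, and in $\mu_\alpha$ whenever $b_\alpha\ne0$.

If $b_\alpha=0$, move $b_\alpha$ a distance $\epsilon$ orthogonally to $\xi_\alpha$. Then $B=O(\epsilon^4)$, while $P$ changes by $\epsilon^2\,\partial P_\mu/\partial\mu_\alpha+O(\epsilon^4)$. So this derivative is nonnegative.

These are the optimality conditions for the convex function $P_\mu$ under the constraints $\mu_\alpha\ge0$. Its minimum is zero, so $\tilde L=0$.

**Case 2: $Q>K$.** We derive a contradiction. Let $\lambda=3(Q-K)^2>0$. Stationarity in each $\xi$ gives

$$\xi=\kappa q,\qquad \kappa=\frac{t}{|q|^2+\lambda}\ge0 .$$

Freeze $\lambda$, and let each $\xi$ follow this formula as the other parameters vary. The point is still a trap of the resulting function. That function equals $F+\chi(Q)$, where $\chi(Q)=(Q-K)_+^3-\lambda Q$ and

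$$F=P+\lambda W,\qquad W=\sum_c\omega_c\Big[\sum_\alpha\frac{|u_\alpha|^4}{\mu_\alpha+\lambda}+\sum_\sigma\frac{\mu_\sigma^2}{|u_\sigma|^2+\lambda}\Big].$$

At the trap $\chi'(Q)=0$. So $\nabla F=0$, and $\nabla^2F$ is nonnegative in every direction along which $dQ=0$.

Both $F$ and $Q$ now depend on $b_\alpha$ only through $\mu_\alpha$. If $b_\alpha\ne0$, then $\partial F/\partial\mu_\alpha=0$. If $b_\alpha=0$, then $dQ=0$ along $b_\alpha$, and the second-order condition gives $\partial F/\partial\mu_\alpha\ge0$.

We apply three differential operators to $F$.

- Let $\mathcal E=\sum\mu\,\partial_\mu+\frac12\sum\langle u,\partial_u\rangle$, summed over all indices $(v,d)$ and $(c,\alpha)$. Then $\mathcal EF=0$.
- Let $\mathcal Z$ be the sum of the derivatives in all $\mu_{v,z_v}$ and all $\mu_{z_c}$. Then $\mathcal ZF\ge0$.
- For $\gamma\in\mathbb R^6$, let $\partial_\gamma$ differentiate along the direction that adds $\gamma$ to all $u_{v,z_v}$ and all $u_{z_c}$. Choose orthonormal $\gamma_1,\dots,\gamma_5$ in the kernel of the linear functional $\gamma\mapsto\partial_\gamma Q$, and put $\Delta=\frac1{10}\sum_j\partial_{\gamma_j}^2$. Then $\Delta F\ge0$.

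Together these give

$$(\mathcal Z+\Delta-\mathcal E)F\ge0.\tag{4}$$

The operator $\mathcal Z-\mathcal E$ sends each residual of $P_\mu$ to its negative. The residuals of $P_u$ are constant along $\partial_\gamma$, and $\mathcal EP_u=P_u$. Therefore

$$(\mathcal Z+\Delta-\mathcal E)P=-2P_\mu-P_u\le0 .$$

Each summand of $W$ is $t^2/(|q|^2+\lambda)$, with $\mathcal Et=t$ and $\mathcal E|q|^2=|q|^2$. Applying $\mathcal E$ to it gives $2\kappa t-\kappa^2|q|^2\ge\kappa^2|q|^2=|\xi|^2$. Thus $\mathcal EW\ge Q$.

Finally, if $g$ is convex and $u$ moves by $\pm\gamma$, then

$$\Delta\,g(|u|^2)=g'+\tfrac25g''\sum_j\langle u,\gamma_j\rangle^2\le g'+\tfrac25|u|^2g''.$$

In term $c$, the operator $\mathcal Z+\Delta$ annihilates all summands except those of two kinds.

- The summand $\alpha=z_c$ contributes at most $-\kappa^2+2\kappa+\frac45\kappa\le2$.
- Each of the $2\cdot3^{|R_c|-1}$ summands with $\sigma_{z_c}\neq0$ contributes at most $2\kappa-\kappa^2+\frac45\kappa^2\le5$.

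Since $2+10\cdot3^{|R_c|-1}\le K$, we have $(\mathcal Z+\Delta)W\le K$. The left side of (4) is therefore at most $\lambda(K-Q)<0$, a contradiction. ∎

The function (2) is $C^2$, coercive and semialgebraic, so every gradient trajectory converges to a critical point [20]. The time-one map of the flow is a $C^1$ local diffeomorphism, with derivative $\exp(-\nabla^2\tilde L)$ at critical points. For such a map, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set [21]. Hence almost every trajectory converges to a trap.

## Appendix B. Under bounded width, all zeros of $\tilde L$ give global minima of $L$

A *ranking* of a finite nonempty set $T$ is a total order on its subsets that extends inclusion. A map $\varphi$ on $T$ induces a ranking of $\varphi(T)$, by comparing preimages.

**Lemma B.** *If $\Gamma$ has bounded width, there is a table $\rho$ assigning an element of $D$ to each ranked subset of $D$, with the following property. For every zero set $R$ of the library and every ranked $T\subseteq R$, applying $\rho$ to the $r$ coordinate projections of $T$ gives a tuple in $R$.*

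A *polymorphism* is an operation $f:D^n\to D$ that preserves every zero set when applied coordinatewise. It is *idempotent* if $f(d,\dots,d)=d$ for all $d$. We use two published facts.

**(a)** [5, Sec. 3.2, Thms. 3.3 and 3.7] Suppose the zero sets have bounded width. Then so do their images under a unary polymorphism $e$ with smallest range. These images form the *core*. For a core of bounded width on $D$, any finite family of relations on $D^r$ preserved by its idempotent polymorphisms also has bounded width.

**(b)** [5, Thm. 5.5; 6] Consider a finite graph without isolated nodes. Each node carries a nonempty set, and each edge carries a binary relation projecting onto the sets at both ends. For a subset $U$ at a node and a walk $p$ from that node, let $U+p$ be the set obtained by following the relations along $p$. Write $-p$ for the reversed walk. Suppose that, for all $U$ and all closed walks $p,p'$ at its node,

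$$U+p=U\ \Rightarrow\ U-p=U,\qquad U+p+p'=U\ \Rightarrow\ U+p=U.\tag{5}$$

If the relations have bounded width, one can choose an element at each node so that all edge relations hold.

*Proof of Lemma B.* We may assume the zero sets form a core. Indeed $e(R)\subseteq R$, so a table for the core gives one for $\Gamma$ if we first push each ranking along $e$.

A *height* on a set is an injective, inclusion-increasing map from its subsets to a totally ordered set. Fix a large $N$. Form a graph whose nodes are all pairs $(T,h)$, where $T$ is a nonempty subset of $D^r$ or of $D$ (kept as separate kinds) and $h$ is a height into $\{1,\dots,N\}$. Join each node $(T,h)$ of the first kind to $(\pi_iT,\,h\circ\pi_i^{-1})$ by the coordinate projection $\pi_i$.

If two indices lead to the same node, injectivity of $h$ shows that their projections agree on $T$. So each edge carries one surjection, and taking preimages along it preserves height. No node is isolated, as diagonal subsets of $D^r$ show.

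*Step 1: close the sets under polymorphisms.* Choose an idempotent polymorphism $f$, of any arity $n$, maximizing the total size of the sets $\bar T=f(T^n)$. If $g$ is another idempotent polymorphism, then $g(f,\dots,f)$, with disjoint arguments, has image $g(\bar T,\dots,\bar T)\supseteq\bar T$. By maximality each $\bar T$ is closed under $g$. The projections remain surjective, and $T\subseteq R$ implies $\bar T\subseteq R$.

The heights extend to the closed sets. Given heights $h$ on $T$ and $h'$ on $T^{j-1}$, assign to $U\subseteq T\times T^{j-1}$ the tuple

$$\Big(h\big(\{\alpha:\ h'(U_\alpha)\ge\tau\}\big)\Big)_\tau .$$

Here $U_\alpha$ is the slice over $\alpha$, and $\tau$ runs over the finitely many values of $h'$ at all nodes. Order these tuples lexicographically. The tuple determines every slice, increases with $U$, and is preserved by preimages along edges. Induction gives heights on all $T^n$. Give $U\subseteq\bar T$ the height of $f^{-1}(U)\subseteq T^n$. Since $f$ commutes with projections, preimages along edges again preserve height.

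*Step 2: solve the closed system.* A step along an edge takes either a preimage or an image. A preimage preserves height and is undone by the reverse step. An image $\pi_iU$ has the height of $\pi_i^{-1}\pi_iU\supseteq U$. So it strictly increases height unless the reverse step undoes it.

If a closed walk returns $U$ to itself, height is therefore constant along the walk. Every step is then reversible, and by injectivity the set equals $U$ at each visit to the starting node. This proves (5).

Embed $D$ diagonally in $D^r$. The edge relations have bounded width by (a). By (b), there are elements $s(T,h)\in\bar T$ compatible with all projections.

*Step 3: forget the numerical heights.* A height on $T$ is a ranking together with a subset of $\{1,\dots,N\}$ of size $2^{|T|}$. Apply Ramsey's theorem once for each ranked subset of $D$. For large $N$ we obtain a set $I$ of $2^{|D|^r}$ integers such that, for $T\subseteq D$ and $h$ taking values in $I$, the element $s(T,h)$ depends only on the ranked set. Call this element $\rho$.

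Any ranking of $T\subseteq R$ is realized by a height $h$ into $I$. Applying $\rho$ to its projections gives $s(T,h)\in\bar T\subseteq R$. ∎

The table depends only on $\Gamma$, and can be found by finite search.

*Proof that 1 implies 3 in Theorem 1.* Given $x_v$, order the subsets $U$ of $\{d:\mu_{v,d}>0\}$ by the lexicographic order of $\sum_{d\in U}x_{v,d}\in\mathbb R^7$. If this is a ranking, let $\theta_v$ be its entry in the table. Otherwise use any default value.

At a trap, Proposition A gives $P_c=B_c=0$ for every $c$. Let $T=\{\alpha\in R_c:\mu_\alpha>0\}$, which is nonempty because $\sum_\alpha\mu_\alpha=1$. The first sum in $B_c$ forces $u_\alpha=0$ outside $T$. For distinct $U,U'\subseteq T$, the vector $\sigma=1_U-1_{U'}$ has $\mu_\sigma>0$, so the second sum forces $u_\sigma\ne0$.

Thus the sums $\sum_{\alpha\in U}(\mu_\alpha,u_\alpha)$ are distinct and define a ranking of $T$. Since $P_c=0$, its projections are the rankings read from $x_{v_1},\dots,x_{v_r}$. By Lemma B the read-out lies in $R_c$. Hence $L(\theta)=0$. ∎

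The claim about gradient flow now follows from the end of Appendix A. Statement 3 trivially implies statement 2.

## Appendix C. Every integrality gap produces a bad trap

**Proposition C.** *For every confined modification and every loss $G$, there is a loss $L$ with $\min L\le\mathrm{sdp}(G)$ and a trap of $\tilde L$ at which every read-out has $L(\theta)\ge\min G$.*

*Proof.* Write $M_G(w,a)$ for the argument of $\Psi$ in (1), where $w=(x,y)$.

*Step 1: minimize over mixtures.* Minimize

$$\Psi\Big(\sum_j\nu_jM_G(w_j,a)\Big)$$

over $a$, finite probability vectors $\nu$, and points $w_j$. By Carathéodory's theorem $k+1$ points suffice.

The minimum is attained. Along a minimizing sequence the argument of $\Psi$ is bounded, and we may assume that it and $\nu$ converge. If $\nu_j$ has a positive limit, confinement bounds $(w_j,a)$, so we may assume these converge too. The remaining indices contribute in the limit a nonnegative vector, supported on coordinates in which some $\Phi_\ell$ is unbounded. Discarding it does not increase $\Psi$.

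Take a minimizer with all $\nu_j>0$. Let $m$ be the argument of $\Psi$ there, and let $g=\nabla\Psi(m)$. Mixing in any other $w$ with small weight shows that

$$\langle g,M_G(w,a)\rangle\ge\langle g,m\rangle=\sum_j\nu_j\langle g,M_G(w_j,a)\rangle .$$

So each $w_j$ minimizes $\langle g,M_G(\cdot,a)\rangle$.

Let $H$ be the disjoint union of copies of $G$ with weights $\nu_j$, and place $w_j$ on the $j$th copy. Then $\min H=\min G$, and at this point

- (i) $\tilde H$ has a global minimum;
- (ii) $\langle g,d^2M_H[\zeta]\rangle\ge0$ for every direction $\zeta$ that leaves $a$ fixed.

Use an optimal vector solution of $G$ on every copy, and put $p_{c,\alpha}=|u_{c,\alpha}|^2$.

*Step 2: split variables and terms.* The loss $L$ has a variable $(v,d)$ for each variable $v$ of $H$ and each $d$ with $u_{v,d}\neq0$. It has a term $(c,\alpha)$ whenever $p_{c,\alpha}>0$. That term has type $\ell_c$, weight $\omega_cp_{c,\alpha}$, and variables $(v_1,\alpha_1),\dots,(v_r,\alpha_r)$. The assignment $(v,d)\mapsto d$ has loss $\mathrm{sdp}(G)$.

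Copy the point of Step 1 by setting $x_{(v,d)}=x_v$ and $y_{(c,\alpha)}=y_c$, with the same $a$. Then $M_L=m$. Any read-out gives all copies of $v$ the same value, so its loss is a value of $H$ and is at least $\min G$.

*Step 3: the copied point is a trap.* Let $\zeta=(\dot x,\dot y,\dot a)$ be a direction for $\tilde L$. Choose an orthonormal basis $e_0=u_0,e_1,\dots$ of the space containing the vector solution. Define directions $\zeta^n$ for $\tilde H$ by

$$\dot x^n_v=\sum_d\langle u_{v,d},e_n\rangle\dot x_{(v,d)},\qquad\dot y^n_c=\sum_\alpha\langle u_{c,\alpha},e_n\rangle\dot y_{(c,\alpha)},\qquad\dot a^n=\langle u_0,e_n\rangle\dot a .$$

Let $\zeta_{c,\alpha}$ be the part of $\zeta$ seen by term $(c,\alpha)$. By (3), the part of $\zeta^n$ seen by $c$ is $\sum_\alpha\langle u_{c,\alpha},e_n\rangle\zeta_{c,\alpha}$. Also by (3),

$$\langle u_{c,\alpha},e_0\rangle=p_{c,\alpha},\qquad\sum_n\langle u_{c,\alpha},e_n\rangle\langle u_{c,\beta},e_n\rangle=p_{c,\alpha}1_{\alpha=\beta}.$$

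All copies of $c$ evaluate $\Phi_{\ell_c}$ at the same argument. Consequently

$$dM_L[\zeta]=dM_H[\zeta^0],\qquad d^2M_L[\zeta]=\sum_nd^2M_H[\zeta^n].\tag{6}$$

The chain rule gives $d\tilde L[\zeta]=d\tilde H[\zeta^0]=0$ and

$$d^2\tilde L[\zeta]=d^2\tilde H[\zeta^0]+\sum_{n\ge1}\langle g,d^2M_H[\zeta^n]\rangle .$$

This is nonnegative by (i) and (ii), since $\dot a^n=0$ for $n\ge1$. ∎

Proposition C proves the first half of Theorem 2.

It also completes Theorem 1. If the zero sets do not have bounded width, then for every fixed level of the Lasserre hierarchy some unsolvable system has a feasible solution at that level [22, Thm. 2]. The vectors at level $r$ satisfy (3) and vanish on forbidden tuples. This gives a loss $G$ with $\mathrm{sdp}(G)=0<\min G$, so statement 2 fails.

**An explicit case.** Let $G$ consist of the equations $\theta_1\theta_2\theta_3=1$ and $\theta_1\theta_2\theta_3=-1$ on $\{\pm1\}^3$, with equal weights and loss one for a violation. Then $\min G=1/2$. Give each satisfying tuple the vector $u_{c,\alpha}=\frac14(e_0+\sum_i\alpha_ie_i)$, and other tuples the zero vector. This satisfies (3) with value zero. The same vectors work for the eight clauses on three variables, since each clause is implied by a parity equation. There $\min G=1/8$.

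**Without confinement.** Suppose $k=1$ and $\Psi$ is the identity, as in [1]. Take $H=G$ and copy a minimizer of $\tilde G+\epsilon|(w,a)|^2$. By (6), the copied point has gradient $O(\sqrt\epsilon)$ and Hessian at least $-O(\epsilon)I$, and all its read-outs have loss at least $\min G$. For the parity example, one solvable loss with six variables and eight terms thus has a bad trap, finite or at infinity, under every such modification.

**True local minima.** Append to each $\Phi_\ell$ a smooth, nonnegative, compactly supported coordinate that equals the squared distance near each of the finitely many arguments used at the trap. Add $\epsilon$ times this coordinate to $\Psi$. The Hessian at the trap becomes positive definite. So an arbitrarily small $C^2$ perturbation of the modification turns the bad trap into a strict local minimum.

## Appendix D. No trap need be worse than the integrality gap

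The second half of Theorem 2 follows from the next statement, applied with a sufficiently small $\delta$.

**Proposition D.** *For $0<\delta\le1$ there are a confined quartic modification and finitely many read-outs such that, for every loss and at every trap, one of the read-outs gives*

$$L(\theta)\le\mathrm{gap}(\min L+\delta)+\delta .$$

*Proof.* The parameters are vectors in $\mathbb R^p$: $a=u_0$, $x_v=(u_{v,d})_{d\in D}$ and $y_c=(u_{c,\alpha})_{\alpha\in D^r}$. Put $V_c=\sum_\alpha\ell_c(\alpha)|u_{c,\alpha}|^2$ and

$$E_c=(|u_0|^2-1)^2+\sum_{\alpha\ne\beta}\langle u_{c,\alpha},u_{c,\beta}\rangle^2+\Big|\sum_\alpha u_{c,\alpha}-u_0\Big|^2+\sum_{i,d}\Big|\sum_{\alpha:\alpha_i=d}u_{c,\alpha}-u_{v_i,d}\Big|^2 .$$

As before, dropping $c$ denotes the weighted sum. Let $\tilde L=V+\Lambda E$, where $\Lambda\ge2$ will be large.

Expanding $|\sum_\alpha u_{c,\alpha}|^2$ shows that

$$N_c:=|u_0|^2+\sum_\alpha|u_{c,\alpha}|^2\le C(1+E_c),$$

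with $C$ depending only on $|D|$ and $r$. The last sum in $E_c$ then controls the $x_{v_i}$, so the modification is confined. Take $p=\lceil4C\Lambda^2\rceil$.

*Step 1: traps nearly solve the relaxation.* We have $\tilde L=f(X)$, where $X$ is the Gram matrix of all the vectors and $f$ is a convex quadratic. The last two parts of $E_c$ are linear in $X$.

Let $z$ minimize $L$, and let $\mathbf z$ be the indicator of the indices $0$, $(v,z_v)$ and $(c,z_c)$. Then $f(\mathbf z\mathbf z^\top)=\min L$.

At a trap, scaling all vectors gives $\langle\nabla f,X\rangle=0$. Now add $\epsilon\gamma$, with $|\gamma|=1$, to every vector marked by $\mathbf z$. The second-order condition gives

$$\langle\nabla f,\mathbf z\mathbf z^\top\rangle+\Lambda\sum_c\omega_c\Big[4\langle u_0,\gamma\rangle^2+2\sum_{\beta\ne z_c}\langle u_{c,\beta},\gamma\rangle^2\Big]\ge0 .$$

Summing over an orthonormal basis yields $\langle\nabla f,\mathbf z\mathbf z^\top\rangle\ge-4\Lambda N/p\ge-(1+E)/\Lambda$. By convexity,

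$$\min L\ge V+\Lambda E-(1+E)/\Lambda .$$

Hence $V\le\min L+1/\Lambda$ and $E\le1/(\Lambda-1)$.

*Step 2: merge nearby variables.* Below, $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly over losses and traps. Call a term *good* if $E_c\le\Lambda^{-1/2}$. The other terms have total weight $o(1)$. For large $\Lambda$, all vectors in a good term have norm at most $2$.

Partition the set of blocks $x_v$ whose vectors have norm at most $2$ into finitely many cells of diameter at most $\Lambda^{-1/2}$. Let the complement be one more cell. The read-outs are all maps from cells to $D$.

Form a loss $G$ by keeping the good terms, renormalizing their weights, and identifying variables in the same cell. The best read-out has $L(\theta)\le\min G+o(1)$. It remains to show that $\mathrm{sdp}(G)\le\min L+\delta$.

*Step 3: repair the vectors.* Put $\hat u_0=u_0/|u_0|$. For each variable $j$ of $G$, pick an original variable in that cell that occurs in a good term. Its vectors are orthogonal and sum to $\hat u_0$, up to errors $o(1)$. They are therefore within $o(1)$ of vectors $\hat u_{j,d}$ that do so exactly. This follows by compactness in a subspace of dimension $|D|+1$, so it is uniform in $p$.

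For a good term $c$, let $\pi_c$ be the probability distribution proportional to $|u_{c,\alpha}|^2$. Then

$$\pi_c(\alpha_i=d,\ \alpha_{i'}=d')=\langle u_{v_i,d},u_{v_{i'},d'}\rangle+o(1).$$

In particular, positions in the same cell agree with probability $1-o(1)$. Let $J$ be the set of cells met by $c$. Keeping one position per cell gives a distribution $\pi'_c$ on $D^J$ with expected loss $V_c+o(1)$. Its one- and two-variable marginals are within $o(1)$ of the numbers $\langle\hat u_{j,d},\hat u_{j',d'}\rangle$.

These numbers are the exact marginals of a signed measure of mass one. Writing $m_j=|\hat u_{j,\beta_j}|^2$, one such measure is

$$\beta\mapsto\prod_jm_j+\sum_{j<j'}\big(\langle\hat u_{j,\beta_j},\hat u_{j',\beta_{j'}}\rangle-m_jm_{j'}\big)\prod_{i\ne j,j'}m_i .$$

Taking marginals is a linear map on a space of bounded dimension, with a bounded right inverse on its image. So some signed measure $\nu_c$ with these exact marginals lies within $o(1)$ of $\pi'_c$.

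Let $\tau=\delta/2$. For large $\Lambda$, the measure $\bar\nu_c=(1-\tau)\nu_c+\tau\cdot\text{uniform}$ is a probability distribution. Its marginals are the inner products of the vectors

$$\bar u_{j,d}=\sqrt{1-\tau}\,\hat u_{j,d}\oplus\sqrt\tau\,1_{\theta_j=d},$$

where the second component lies in $L^2$ of the uniform distribution on all assignments of $G$. For every $j$ these vectors sum to the same unit vector.

For each $c$, the map $1_{\beta_j=d}\mapsto\bar u_{j,d}$ preserves inner products. It therefore extends to a linear isometry of $L^2(\bar\nu_c)$ into a larger Euclidean space. Use the images of the point indicators as the term vectors, and zero for tuples that contradict the identifications. This satisfies (3) exactly.

The resulting vector solution of $G$ has value at most $V+\tau+o(1)\le\min L+\delta$ for large $\Lambda$. Hence $\min G\le\mathrm{gap}(\min L+\delta)$, and Step 2 completes the proof. ∎
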